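# Characterizing the Power of One-Way Moving Target Defense via Generic Chaining

Claude

*Autonomous unpublished manuscript*

## Abstract

Moving Target Defense (MTD) can suppress a cyber epidemic by closing links, but a closed link carries no service. We ask what the best schedule can achieve when each direction of each link can be opened and closed separately. We work in the mean-field susceptible-infected-susceptible (SIS) model with a common cure rate and reproduction number $R>1$, and we use two measures.

The first is the *maximum* portion of time for which every link can be open while the infection dies out. As a supremum, it is at least $\frac12+\frac1{2R}$ on every network. It equals this value when infection rates are symmetric, in which case closing both directions together achieves only $1/R$.

The second is the *minimum* period of an eradicating schedule that keeps every link open for a fixed portion $\pi<\frac12$ of the time. Our main theorem determines this period on every weighted directed network, up to additive and multiplicative constants that depend only on $\pi$. It is the least value of Talagrand's functional $\gamma_{1,2}$ over the pseudometrics that damp the network to the epidemic threshold. Hence, for $R\ge2$, a period of $O(\ln^2R)$ mean cure times suffices at every network size. For large $R$, this order is necessary on large complete graphs, also in the exact stochastic model.

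**Keywords:** moving target defense, cyber epidemic dynamics, dynamic access control, epidemic threshold, generic chaining

## 1. Introduction

Han, Lu and Xu [1] proposed to measure MTD by how much exposure a system can afford while attacks are still wiped out. For MTD that changes the attack-defense structure, they optimized within one family of Markov switching rules, with the time resolution left as a free constant. Two questions remain. What can the best of *all* schedules achieve? On what time scale must it operate? We study both for dynamic access control, one of the network-based techniques in their classification.

### 1.1 Our Contributions

We use the mean-field model of [1], with a common cure rate and arbitrary link-dependent infection rates. We make one change to the measure. In [1], service is counted only while the whole undesired configuration is in place. We count it link by link, so a link is useful whenever it is open. The defender controls the two directions of a connection separately.

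1. **Availability.** On every network with reproduction number $R>1$, each link can be open for any portion of time below $\frac12+\frac1{2R}$. With symmetric rates, no eradicating schedule exceeds this value (Theorem 1). On directed networks, cycle lengths determine the necessary downtime, up to logarithmic factors and a constant factor in the infection rates (Theorem 2).

2. **Period.** For each fixed availability $\pi<\frac12$, we determine the shortest period on every network, up to constants depending only on $\pi$ (Theorem 3, the main result). Its worst-case order for large $R$ is $\ln^2R$. For a sufficiently strong uniform attack on an undirected graph of chromatic number $\chi$, its order is $\ln\chi\cdot\ln R$ (Corollary 1).

3. **The stochastic epidemic.** With symmetric rates, the schedules of Theorems 1 and 3 end the exact stochastic epidemic in logarithmic expected time. On large complete graphs, exceeding the availability limit lets it survive for exponential time, and for large $R$ so does a time scale well below $\ln^2R$. This holds for all predetermined schedules that give each link its share of every time window (Theorem 4).

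### 1.2 The Science

A characterization of a class of defenses needs a construction together with a bound against every member of the class. Here the bounds identify where the power of MTD comes from. On a symmetric network, closing connections in both directions leaves a portion $1/R$ of the service, however the closures are timed. Alternating directions preserves half of it against arbitrarily strong attacks. The price is the length of the outages, and Theorem 3 computes this price from the geometry of the network.

### 1.3 Related Work

The spectral condition for extinction on a static network is classical [2]. Thresholds for a *given* time-varying network appear in [3, 4], and resource allocation on such networks in [5]. Periodic closure of a whole population is studied in [6], and intermittent links are simulated in [7]. The timing of MTD has been studied in game models without epidemic spread [8].

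With symmetric coupling, time variation tends to favor the infection over the averaged network [9], and there are monotonicity theorems to this effect for periodic systems [10, 11]. Our bound $1/R$ is of this kind, and we do not claim it as new. Alternation can also turn growth into decay, as shown for SIS epidemics in [12] and for populations with reducible migration in [13]. These are the closest precedents for our mechanism. To our knowledge, neither the optimal availability nor the optimal period has been determined before.

We use several known tools. Averaging logarithms is a standard way to bound growth rates [14], and splitting a digraph into two acyclic parts is folklore. Lemma 2 is a weighted form of the coloring arguments in [15, 16]. Theorem 2 uses the decomposition of [17], which builds on Seymour's work [18]. The lower bound in Theorem 3 uses Talagrand's ellipsoid theorem and his application of it to Lipschitz functions [19]. The upper bound rests on a converse embedding, which we prove here (Lemma 7).

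Section 2 gives the model. Sections 3 and 4 treat the two measures, and Section 5 treats the stochastic epidemic. Section 6 lists limitations and Section 7 concludes.

## 2. Cyber Epidemic Dynamics Model Accommodating One-Way MTD

### 2.1 The Model

The attack-defense structure is a directed graph $G=(V,E)$ without loops, with $|V|=n$. A link $(u,v)\in E$ lets $u$ attack $v$ with parameter $\gamma_{vu}\in(0,1]$, and $\gamma_{vu}=0$ for other pairs. The cure rate is $\beta>0$.

A *schedule* is a family of measurable functions $\sigma_{vu}(t)\in\{0,1\}$, where $1$ means that link $(u,v)$ is open. It is *two-way* if $\sigma_{vu}=\sigma_{uv}$ for all $u,v$. As in [1], the probability $i_v$ that node $v$ is infected obeys

$$\frac{di_v}{dt}=\Big(1-\prod_u\big(1-\gamma_{vu}\sigma_{vu}(t)\,i_u\big)\Big)(1-i_v)-\beta i_v .\tag{1}$$

A schedule *eradicates* if $i(t)\to0$ from every initial value.

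From now on, time is measured in units of the mean cure time $1/\beta$. Put $a_{vu}=\gamma_{vu}/\beta$, $A=[a_{vu}]$ and $A(t)=[a_{vu}\sigma_{vu}(t)]$. The linearization of (1) is

$$x'=(A(t)-I)\,x.\tag{2}$$

The reproduction number is $R=\rho(A)$. With uniform rates it equals $\gamma\lambda_1/\beta$, where $\lambda_1$ is the largest adjacency eigenvalue of $G$.

**Table 1: Main notations**

| Notation | Meaning |
|---|---|
| $\rho(M)$ | spectral radius of $M$ |
| $A_H$ | $A$ restricted to a subgraph or node set $H$ |
| $M[d]$ | the damped matrix $[M_{vu}e^{-d(u,v)}]$ |
| $\mathbf 1$ | the all-ones vector (vector inequalities are entrywise) |
| $\pi$ | a portion of time |
| $\pi^*(A)$, $T^*(A,\pi)$ | the two measures of power |
| $S(d)$, $\Gamma(A)$ | the chaining quantities of Section 4.1 |

We often use two standard facts about a nonnegative matrix $M$. If $K>\rho(M)$, then $r=(I-M/K)^{-1}\mathbf 1$ satisfies $r\ge\mathbf 1$ and $Mr\le Kr$. Conversely, $Mr\le Kr$ with $r>0$ implies $\rho(M)\le K$.

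**Lemma 1.** *(a) A solution of (1) is bounded above by the solution of (2) with the same initial value.*

*(b) Under an eradicating schedule, the solution with $i(0)=\mathbf 1$ is positive. For each $\eta\in(0,1)$ it satisfies $i'\ge((1-\eta)A(t)-I)\,i$ for almost all sufficiently large $t$.*

*Proof.* For $p_u\in[0,1]$ with sum $s$, we have $s-s^2/2\le1-\prod_u(1-p_u)\le s$. The upper bound and the comparison principle for cooperative linear systems give (a). For (b), use $i_v(t)\ge e^{-t}$, the lower bound, and $i(t)\to0$. ∎

### 2.2 Measuring the Power of MTD

The *availability* of a schedule is

$$\min_{(u,v)\in E}\ \liminf_{t\to\infty}\frac1t\int_0^t\sigma_{vu}(s)\,ds .$$

**Definition 1 (power of MTD without considering period).** $\pi^*(A)$ is the supremum of the availabilities of eradicating schedules.

**Definition 2 (power of MTD while considering period).** $T^*(A,\pi)$ is the infimum of the numbers $T>0$ such that some $T$-periodic schedule eradicates and has availability at least $\pi$.

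**Remark.** A schedule that uses all of $G$ for a portion $\pi_1$ of the time, as in [1], has availability at least $\pi_1$. Definition 1 permits arbitrarily long outages. Definition 2 controls them, since a $T$-periodic schedule with positive availability never closes a link for longer than $T$.

## 3. Power of MTD without Considering Period

We first show that a few colors suffice to make the links within color classes weak.

**Lemma 2.** *Let $M$ be nonnegative with zero diagonal, let $K>\rho(M)$, and let $r=(I-M/K)^{-1}\mathbf 1$. For each integer $q\ge2$ there is a coloring $c:V\to\{1,\dots,q\}$ such that*

$$\sum_{u:\,c(u)=c(v)}M_{vu}r_u\le\frac{2K}{q}\,r_v\qquad\text{for all }v.$$

*Proof.* Let $l=(I-M^\top/K)^{-1}\mathbf 1$. Give the pair $\{u,v\}$ the weight $l_vM_{vu}r_u+l_uM_{uv}r_v$. The total weight at $v$ is at most $2Kl_vr_v$.

Choose a coloring that minimizes the weight of monochromatic pairs. Recoloring $v$ cannot lower this weight, so the monochromatic weight at $v$ is at most $2Kl_vr_v/q$. Drop the terms $l_uM_{uv}r_v$ and divide by $l_v$. ∎

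### 3.1 A Universal Bound That Is Exact for Symmetric Rates

**Theorem 1.** *Let $R>1$.*

*(a) For each $\pi<\frac12+\frac1{2R}$ there is $T=T(R,\pi)$ such that every network with $\rho(A)\le R$ has a $T$-periodic eradicating schedule with availability at least $\pi$. The schedule uses three configurations.*

*(b) If $A$ is symmetric and $\rho(A)=R$, then*

$$\pi^*(A)=\frac12+\frac1{2R}.$$

*The corresponding supremum over two-way schedules is $1/R$.*

*Proof.* (a) Choose $p\in(0,1/R)$ with $(1+p)/2\ge\pi$. Choose $K>R$ and $q$ so that $\kappa=1-pK-3K/q>0$, and apply Lemma 2 to $A$.

Let $G_+$ contain the links $(u,v)$ with $c(u)\le c(v)$, and let $G_-$ contain those with $c(u)\ge c(v)$. In each period, use $G$ for time $pT$ and each of $G_\pm$ for time $(1-p)T/2$. Every link lies in $G_+$ or $G_-$, so the availability is at least $(1+p)/2$.

The vectors $w^\pm_v=r_vq^{\pm c(v)}$ satisfy $A_{G_\pm}w^\pm\le(3K/q)\,w^\pm$. Here the monochromatic links contribute at most $2K/q$, and the others at most $K/q$. Therefore

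$$e^{t(A-I)}r\le e^{(K-1)t}r,\qquad e^{t(A_{G_\pm}-I)}r\le q^qe^{(3K/q-1)t}r.$$

One period of (2) maps $r$ to a vector at most $q^{2q}e^{-\kappa T}r$. Choose $T$ to make this factor $\frac12$, and apply Lemma 1(a).

(b) Consider an eradicating schedule with availability $\pi$, and take $i$ from Lemma 1(b). Let $\phi\ge0$ be a unit eigenvector of $A$ for $R$, and put $F=\sum_v\phi_v^2\ln i_v\le0$. Pair each link with its reverse and apply the arithmetic-geometric mean inequality. For large $t$ this gives

$$F'\ge(1-\eta)\sum_{u,v}a_{vu}\sigma_{vu}\phi_v^2\frac{i_u}{i_v}-1\ge(1-\eta)\sum_{u,v}a_{vu}\phi_u\phi_v\,\sigma_{vu}\sigma_{uv}-1 .$$

Now use $\sigma_{vu}\sigma_{uv}\ge\sigma_{vu}+\sigma_{uv}-1$, average over time, and let $\eta\to0$. We obtain $(2\pi-1)R\le1$, which together with (a) proves the formula.

For a two-way schedule, $\sigma_{vu}\sigma_{uv}=\sigma_{vu}$, and the same argument gives $\pi R\le1$. Every $\pi<1/R$ is achieved by alternating $G$ with the empty graph. ∎

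### 3.2 Directed Networks

A directed network may allow much more than Theorem 1(a) guarantees. On a directed ring, it suffices to close one link at a time.

For a directed cycle $Z$, let $B(Z)$ be the product of the entries of a matrix $B$ along $Z$. For an integer $L\ge2$, define

$$R_L=\inf\{\rho(B):\ B\ge0,\ B(Z)\ge A(Z)\text{ for all cycles }Z\text{ of }G\text{ with }|Z|\le L\}.$$

This is the part of $R$ that is forced by cycles of length at most $L$. It is nondecreasing in $L$ and scales linearly with $A$.

**Theorem 2.** *Let $n\ge3$ and $W=\max\{1,\max_{(u,v)\in E}\ln(1/a_{vu})\}$.*

*(a) If $R_L>1$, then $1-\pi^*(A)\ge(1-1/R_L)/L$.*

*(b) If $R_L<e^{-\eta}$ with $0<\eta\le1$, then*

$$1-\pi^*(A)\le\frac{CW\ln n\,\ln\ln n}{\eta L},$$

*where $C$ is a universal constant.*

*Proof.* (a) Take an eradicating schedule with availability $1-\varepsilon$. We may assume $L\varepsilon<1$. With $i$ from Lemma 1(b), put

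$$B^t_{vu}=\frac1t\int_0^ta_{vu}\sigma_{vu}\frac{i_u}{i_v}\,ds .$$

Integrate the lower bound on $(\ln i_v)'$ and use $\ln i_v\le0$. Each row sum of $B^t$ then has upper limit at most $1$, so $B^t$ has a limit point $B$ with $\rho(B)\le1$.

Let $Z$ be a cycle of length $k\le L$. The ratios $i_u/i_v$ multiply to $1$ along $Z$, and all links of $Z$ are open together for an asymptotic portion of time at least $1-k\varepsilon$. Hölder's inequality gives $B(Z)^{1/k}\ge(1-k\varepsilon)A(Z)^{1/k}$. Thus $B/(1-L\varepsilon)$ is feasible in the definition of $R_L$, and $R_L\le1/(1-L\varepsilon)$.

(b) We use Theorem 2.1 of [17]. For every $D\ge1$, it gives a random subgraph $H$ of $G$ with two properties. Each link is omitted with probability $O(\ln n\ln\ln n/D)$. Any two nodes in one strongly connected component of $H$ are joined in $G$, in both directions, by paths of at most $D$ links.

Take $D=\lfloor\eta L/(2W)\rfloor\le L/2$. If $D=0$, the claim is trivial.

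Choose a feasible $B$ with positive entries and $\rho(B)<e^{-\eta}$. Conjugation by a positive diagonal matrix preserves cycle products, so we may assume that every row sum of $B$ equals $\rho(B)$. Give link $(u,v)$ the weight $\ln(B_{vu}/a_{vu})\le W$. Every closed walk with at most $L$ links has nonnegative weight.

Let $Z$ be a cycle of $H$. A walk of $L-D$ links along $Z$ can be closed using at most $D$ further links, so its weight is at least $-DW$. Averaging over starting points shows that the mean weight of the links of $Z$ is at least $-DW/(L-D)\ge-\eta$. Hence $A(Z)\le e^{\eta|Z|}B(Z)$.

It follows that $\operatorname{tr}(A_H^k)\le\operatorname{tr}((e^\eta B)^k)$ for all $k$, and so $\rho(A_H)\le e^\eta\rho(B)<1$. Use each of the finitely many graphs $H$ for time $T\Pr(H)$ per period. For large $T$ every phase contracts (2), and the downtime of each link is its probability of being omitted. ∎

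## 4. Power of MTD while Considering Period

### 4.1 Characterizing the Shortest Period

A sequence of partitions $P_0,P_1,\dots$ of $V$ is *admissible* if $P_0=\{V\}$, each partition refines the previous one, and $|P_j|\le2^{2^j}$. Let $P_j(v)$ be the cell containing $v$. For a pseudometric $d$ on $V$, define

$$S(d)=\inf_{(P_j)}\ \max_{v\in V}\Big(\sum_{j\ge0}4^j\,\big(\operatorname{diam}_dP_j(v)\big)^2\Big)^{1/2}.$$

This is Talagrand's functional $\gamma_{1,2}(V,d)$ [19]. Define

$$\Gamma(A)=\inf\{S(d):\ \rho(A[d])\le1\}.$$

Thus we place the nodes in a metric space and damp each link exponentially in its length. The quantity $\Gamma(A)$ measures how large the space must be to bring the network to the threshold.

**Theorem 3.** *For every $\pi\in(0,\frac12)$ there is a constant $C_\pi$ such that every network satisfies*

$$\frac{1+\Gamma(A)}{C_\pi}\ \le\ 1+T^*(A,\pi)\ \le\ C_\pi\,\big(1+\Gamma(A)\big).$$

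The constant does not depend on the size of the network or on its rates. We begin the proof with some properties of $S$.

**Lemma 3.** *(a) $S(d+d')\le3\,(S(d)+S(d'))$.*

*(b) Fix a coloring with $q\ge2$ colors. If $d$ equals $s$ between different colors and $0$ within a color, then $S(d)\le2s\ln q$.*

*(c) For $M,K,q$ as in Lemma 2, there is $d$ with $S(d)\le2\ln^2q$ and $\rho(M[d])\le3K/q$.*

*Proof.* (a) At level $j+1$, use the common refinement of the two level-$j$ partitions. This sequence is admissible, and Minkowski's inequality gives the bound with constant $\sqrt5$.

(b) Let $k\ge1$ be least with $2^{2^k}\ge q$, so that $2^{k-1}\le\log_2q$. Use $\{V\}$ before level $k$ and the color classes from level $k$ on. Then $S(d)\le s\,2^k/\sqrt3\le2s\ln q$.

(c) Apply (b) with $s=\ln q$ to the coloring of Lemma 2. Then $M[d]\,r\le(2K/q+K/q)\,r$. ∎

The next lemma is the ellipsoid theorem for $\gamma_{1,2}$ and semi-axes $1/k$.

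**Lemma 4 ([19, Section 4.1]).** *There is a universal constant $C_0$ such that every finite family of points in $\{\xi\in\ell^2:\sum_{k\ge1}k^2\xi_k^2\le1\}$, with the $\ell^2$ distance $d$, has $S(d)\le C_0$.*

We also need a standard Lipschitz truncation.

**Lemma 5.** *Let $f$ be absolutely continuous on $[0,1]$ with $\int|f'|\le\Lambda$, where $\Lambda>0$, and let $0<\delta\le1$. Some $(2\Lambda/\delta)$-Lipschitz function agrees with $f$ at $0$, at $1$, and outside a set of measure at most $\delta$.*

*Proof.* Call a point bad if it lies in an interval on which the mean of $|f'|$ exceeds $2\Lambda/\delta$. By the Hardy–Littlewood maximal inequality, the bad points have measure at most $\delta$. On the remaining points together with $0$ and $1$, the function $f$ is $(2\Lambda/\delta)$-Lipschitz. Extend it with the same constant. ∎

The following two lemmas are converses of each other. The first gives the lower bound in Theorem 3, and the second gives the upper bound. In both, the exceptional set may depend on the pair $u,v$.

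**Lemma 6.** *For $\pi\in(0,1)$ there is $C_1=C_1(\pi)$ with the following property. Let $(y_v)$ be finitely many nondecreasing absolutely continuous functions on $[0,1]$, each increasing by at most $\Lambda>0$. Then there are numbers $b_v$ and a pseudometric $d$ with $S(d)\le C_1\Lambda$ such that, for all $u,v$,*

$$y_u-y_v\ge b_u-b_v-d(u,v)$$

*outside a set of measure at most $\pi/2$.*

*Proof.* Lemma 5 with $\delta=\pi/8$ replaces $y_v$ by an $L$-Lipschitz function $g_v$, where $L=16\Lambda/\pi$. Put

$$b_v=\int_0^1g_v,\qquad d(u,v)=\frac2{\sqrt\pi}\,\big\|(g_u-b_u)-(g_v-b_v)\big\|_2 .$$

By Chebyshev's inequality, the function inside this norm exceeds $d(u,v)$ in absolute value on a set of measure at most $\pi/4$. The two truncations add at most $\pi/4$.

Let $\xi_k$ be the coefficients of $g_v-b_v$ in the orthonormal cosine basis of $L^2[0,1]$. Integration by parts and Bessel's inequality give $\sum k^2\xi_k^2\le\|g_v'\|_2^2\le L^2$. By Lemma 4, $S(d)\le2C_0L/\sqrt\pi$. ∎

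**Lemma 7.** *For $\delta\in(0,1)$ there is $C_2=C_2(\delta)$ with the following property. Let $d$ be a pseudometric on a finite set $V$, and let $\Lambda>S(d)$. Then there are $C_2\Lambda$-Lipschitz functions $g_v:[0,1]\to\mathbb R$, vanishing at $0$ and $1$, such that, for all $u,v$,*

$$|g_u-g_v|\ge d(u,v)$$

*outside a set of measure at most $\delta$.*

Lemma 7 is proved in Appendix A.

*Proof of Theorem 3.* **Lower bound.** Take a $T$-periodic eradicating schedule with availability at least $\pi$. Let $\Phi_\eta$ be the time-$T$ map of $X'=(1-\eta)A(t)X$. By Lemma 1(b), for $\eta\in(0,1)$ the powers of $e^{-T}\Phi_\eta$ drive a positive vector to zero. Thus $\rho(\Phi_\eta)\le e^T$, and by continuity $\rho(\Phi_0)\le e^T$.

Hence $X'=A(t)X$ has a positive solution with $X(T)\le e^{2T}X(0)$. The functions $y_v(\theta)=\ln X_v(\theta T)$ are nondecreasing on $[0,1]$ and increase by at most $2T$. Lemma 6 gives numbers $b_v$ and a pseudometric $d$ with $S(d)\le2C_1T$.

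For each link, there is a set of measure at least $\pi/2$ on which the link is open and the inequality of Lemma 6 holds. Therefore

$$y_v(1)-y_v(0)=T\int_0^1\sum_ua_{vu}\sigma_{vu}(\theta T)\,e^{y_u-y_v}\,d\theta\ \ge\ \frac{\pi T}2\sum_ua_{vu}\,e^{b_u-b_v-d(u,v)}.\tag{3}$$

The left side is at most $2T$, so the vector $(e^{b_v})$ shows that $\rho(A[d])\le4/\pi$.

Apply Lemma 3(c) to $A[d]$ with $K=5/\pi$ and $q=\lceil15/\pi\rceil$. It gives $d'$ with $\rho(A[d+d'])\le1$. By Lemma 3(a),

$$\Gamma(A)\le6C_1T+6\ln^2q .$$

**Upper bound.** Choose $d_0$ with $\rho(A[d_0])\le1$ and $S(d_0)\le\Gamma(A)+1$. Apply Lemma 3(c) to $A[d_0]$ with $K=2$ and $q=24$, and add the resulting pseudometric to $d_0$. The sum $d$ satisfies

$$\rho(A[d])\le\tfrac14,\qquad S(d)<\Lambda:=70\,(1+\Gamma(A)).$$

The vector $w=(I-2A[d])^{-1}\mathbf 1\ge\mathbf 1$ satisfies $A[d]\,w\le w/2$.

Take the functions $g_v$ of Lemma 7 with $\delta=1-2\pi$, and put $T=8C_2\Lambda$. Give node $v$ the $T$-periodic *level*

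$$z_v(t)=\begin{cases}g_v(2t/T),&0\le t\le T/2,\\-g_v(2t/T-1),&T/2\le t\le T.\end{cases}\tag{4}$$

This function is $\frac14$-Lipschitz and vanishes at multiples of $T$. Open link $(u,v)$ exactly when

$$z_v(t)-z_u(t)\ge d(u,v).\tag{5}$$

If $|g_u(\theta)-g_v(\theta)|\ge d(u,v)$, then (5) holds at one of the times $\theta T/2$ and $(1+\theta)T/2$. So the availability is at least $(1-\delta)/2=\pi$.

Put $X_v(t)=w_ve^{z_v(t)-t/4}$. By (5),

$$(A(t)X)_v\le e^{z_v-t/4}\sum_ua_{vu}e^{-d(u,v)}w_u\le\tfrac12X_v .$$

Also $X_v'\ge-\frac12X_v$ almost everywhere. Hence $X'\ge(A(t)-I)X$, and $X(0)=w\ge\mathbf 1$. By comparison and Lemma 1(a), $i(t)\le X(t)\to0$. ∎

**Remark.** The functional $\gamma_{1,2}$ is unavoidable. Let $d_0$ be any metric on $n\ge2$ points, and put $a_{vu}=e^{s\,d_0(u,v)}$ for $u\ne v$, where $s>0$. Then $\rho(A[d])\le1$ forces $d\ge sd_0$, and adding $\ln n$ to all nonzero distances of $sd_0$ is enough. By Lemma 3,

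$$sS(d_0)\le\Gamma(A)\le3sS(d_0)+6\ln^2n .$$

So, as $s\to\infty$, shortest periods recover $\gamma_{1,2}$ of every finite metric space up to a constant factor.

### 4.2 Explicit Bounds

Let $\chi$ be the chromatic number of $G$ with directions ignored.

**Corollary 1.** *Fix $\pi,\pi'\in(0,\frac12)$. All implied constants depend only on these numbers.*

*(a) On every network, $1+T^*(A,\pi)=\Theta(1+T^*(A,\pi'))$.*

*(b) On every network with $R\ge2$, $T^*(A,\pi)=O(\ln R\cdot\ln\min\{R,\chi\})$.*

*(c) On the complete graph with uniform rates, $n\ge R$ and $R$ sufficiently large, $T^*(A,\pi)=\Theta(\ln^2R)$.*

*(d) On an undirected graph with at least one edge and uniform rates satisfying $\gamma/\beta\ge\max\{2,\lambda_1\}$, $1+T^*(A,\pi)=\Theta(\ln\chi\cdot\ln R)$.*

*(e) Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates $1+T^*(A,\pi)$ within a constant factor.*

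*Proof.* Part (a) is immediate from Theorem 3.

(b) Lemma 3(c) with $K=2R$ gives $\Gamma(A)\le2\ln^2\lceil6R\rceil$. Lemma 3(b), with a proper coloring and $s=\ln R$, gives $\Gamma(A)\le2\ln R\ln\chi$.

For the lower bounds, note that $\rho(A[d])\le1$ implies $\operatorname{diam}_dU\ge\ln\rho(A_U)$ for every node set $U$. Suppose every partition allowed at level $j$ has a cell $U$ with $\rho(A_U)\ge\lambda$. Then

$$\Gamma(A)\ge2^j\ln\lambda.\tag{6}$$

(c) For $R\ge16$, choose $j$ with $R^{1/4}<2^{2^j}\le R^{1/2}$. Some cell has at least $n/\sqrt R\ge4$ nodes, and its spectral radius is at least $\sqrt R/2$. Now (6) gives $\Gamma(A)=\Omega(\ln^2R)$.

(d) Put $a=\gamma/\beta$, so that $a\le R\le a^2$. Take $j=0$ if $\chi\le4$, and otherwise the largest $j$ with $2^{2^j}<\chi$. Then $2^j\ge\frac12\log_2\chi$, and some cell contains an edge. Apply (6) with $\lambda=a$.

(e) Take $\gamma/\beta=n$ in (d). A constant-factor approximation would give a number $k$ with $\ln\chi\le k\le C\ln\chi$ for a constant $C$. Then $\min\{n,e^k\}$ approximates $\chi$ within $n^{1-1/C}$. Approximating $\chi$ within $n^{1-\varepsilon}$ is NP-hard for every $\varepsilon>0$ [20]. ∎

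By (a), a periodic defense with 1% availability can be replaced by one with 49% availability. Its period is longer by at most a constant factor plus a constant, whatever the network and the attack.

### 4.3 Algorithm for Launching One-Way MTD

The proof of Theorem 3 gives the following procedure.

**Algorithm 1: Launching one-way MTD**

INPUT: $A$, availability $\pi\in(0,\frac12)$, and a pseudometric $d_0$ with $\rho(A[d_0])\le1$

OUTPUT: an eradicating schedule with availability at least $\pi$ and period $O_\pi(1+S(d_0))$

1. Use Lemma 3(c) to enlarge $d_0$ to $d$ with $\rho(A[d])\le\frac14$.
2. Construct the functions $g_v$ of Lemma 7 with $\delta=1-2\pi$ and $\Lambda=70(1+S(d_0))$.
3. Put $T=8C_2\Lambda$, and give each node its level $z_v$ from (4).
4. At each time $t$, let $v$ accept traffic from $u$ exactly when (5) holds.

Step 4 needs a shared clock but no knowledge of which nodes are infected. Finding a near-optimal $d_0$ is a separate problem, and we claim no running time for it. A single coloring from Lemma 2 already gives the worst-case optimal order $\ln^2R$.

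## 5. Power of MTD against the Stochastic Epidemic

Equation (1) treats the states of different nodes as independent. In the exact SIS process, an infected node $u$ infects a secure node $v$ at rate $a_{vu}\sigma_{vu}(t)$, and each infected node is cured at rate $1$. We start with all nodes infected.

**Theorem 4.** *(a) If $A$ is symmetric, the schedules constructed in Theorems 1(a) and 3 have expected extinction time $O(\ln n)$. The constant depends only on $R$ and $\pi$.*

*(b) For each $\pi\in(0,1)$ there are $c_\pi,R_\pi>0$ with the following property. Fix $R>1$ and $T>0$ such that either*

- *(i) $\pi>\frac12+\frac1{2R}$, or*
- *(ii) $R\ge R_\pi$ and $T\le c_\pi\ln^2R$.*

*Consider the complete graph with $a_{vu}=R/(n-1)$. Take any deterministic schedule, periodic or not, that opens each link for total time at least $\pi T$ in every window $[kT,(k+1)T]$, $k=0,1,\dots$. For large $n$, the infection survives until time $e^{cn}$ with probability at least $1-e^{-cn}$, where $c=c(\pi,R,T)>0$.*

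*Proof of (a).* The infection probabilities $m_v(t)$ satisfy

$$m_v'=\sum_ua_{vu}\sigma_{vu}\big(m_u-\Pr(u\text{ and }v\text{ are infected})\big)-m_v .\tag{7}$$

So they are bounded above by the solution of (2). The two constructions therefore give $m(kT)\le2^{-k}r$ and $m(kT)\le e^{-kT/4}w$, respectively.

By symmetry, $\sum_vr_v\le n/(1-R/K)$ and $\sum_vw_v\le2n$. The probability of survival at time $kT$ is at most $\sum_vm_v(kT)$. In both cases $T$ is bounded in terms of $R$ and $\pi$, so summing these tail bounds proves the claim. ∎

Part (b) is proved in Appendix B.

## 6. Limitations of the Model

First, we assume that a link is useful while its reverse is closed, as it is for buffered messages. Two-way schedules on symmetric networks remain subject to the bound $1/R$. We also require the same availability of every link and charge nothing for switching.

Second, Theorem 3 concerns periodic schedules and a fixed $\pi<\frac12$, and its constants are large. We do not determine their dependence on $\pi$, or the shortest period for $\pi\ge\frac12$. For nonsymmetric rates, Theorem 2 leaves logarithmic factors and needs a margin around $R_L=1$.

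Third, the stochastic lower bounds are proved only for complete graphs and for schedules that do not observe the infection. As in [1], the structure is known, the cure rate is common to all nodes, and the attacker does not control the timing.

## 7. Conclusion

We have characterized dynamic access control in mean-field cyber epidemic dynamics when the two directions of a connection are controlled separately. With symmetric rates, the best availability is $\frac12+\frac1{2R}$. For each fixed availability below one half, a chaining functional gives the shortest period on every network up to constants, and its worst-case order is $\ln^2R$. Link-dependent service requirements and attacker-controlled timing are natural next questions.

## Appendix

### A. Proof of Lemma 7

By scaling, assume $\Lambda=1$. Fix an admissible sequence such that the diameters $\Delta_j(v)=\operatorname{diam}_dP_j(v)$ satisfy $\sum_j4^j\Delta_j(v)^2\le1$ for every $v$.

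**Step 1: regularizing the scales.** Let $h_j(v)$ be the least integer power of $\sqrt2$ that is at least

$$\max\Big\{2^{-j/2},\ \sup_{i\ge0}\,2^{-|i-j|/2}\,2^i\Delta_i(v)\Big\}.$$

This maximum equals $1$ at $j=0$ and changes by a factor of at most $\sqrt2$ between consecutive levels. So $h_0(v)=1$ and $h_{j+1}(v)/h_j(v)\in\{2^{-1/2},1,2^{1/2}\}$. Bounding the squared maximum by a sum gives

$$\sum_jh_j(v)^2\le2\,(2+3)=10.$$

Put $s_j(v)=2^{-j}h_j(v)$. Then $s_j(v)\ge\Delta_j(v)$ and $s_{j+1}(v)\le2^{-1/2}s_j(v)$.

Define the *label* of $v$ at level $j$ by

$$\ell_j(v)=\big(P_{j+1}(v),\,h_0(v),\dots,h_j(v)\big).$$

It determines $\ell_i(v)$ and $s_i(v)$ for all $i\le j$. There are at most $2^{2^{j+1}}3^j\le2^{2^{j+2}}$ labels at level $j$.

**Step 2: random functions.** Put $K=128/\delta^2$. Choose an integer $m$ with $2^{m/2}\ge5K$, and a power of two $N$ with $N\delta^2/8\ge2^{m+3}+2$. These numbers depend only on $\delta$. Choose $J\ge m$ so that $2^{-(J-m)}$ is smaller than every positive distance in $V$.

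For $0\le j\le J$, let $\mathcal I_j$ be the partition of $[0,1]$ into $N2^j$ equal intervals. Let $\psi_I$ be the symmetric tent of height $1$ supported on $I$. For every level-$j$ label $\ell$ and every $I\in\mathcal I_j$, take an independent variable $\xi_{\ell,I}$, uniform on $[-1,1]$. For $k\le J$, put

$$f_v^k=K\sum_{j=0}^ks_j(v)\sum_{I\in\mathcal I_j}\xi_{\ell_j(v),I}\,\psi_I,\qquad f_v=f_v^J .$$

These functions vanish at $0$ and $1$. The derivatives $\psi_I'$ are multiples of distinct Haar functions, so they are orthogonal. For every outcome,

$$\|f_v'\|_2^2\le K^2\sum_js_j(v)^2\,(2N2^j)^2\le40K^2N^2.\tag{8}$$

**Step 3: separating labels.** For $j\le J-m$ and an ordered pair $u,v$ with $\ell_j(u)\ne\ell_j(v)$, consider the set

$$Y=\big\{\theta\in[0,1]:\ |f_u^{j+m}(\theta)-f_v^{j+m}(\theta)|<2s_j(v)\big\}.$$

Call it a failure if $|Y|>\delta/2$. This event is specified by $j$, $\ell_{j+m}(u)$ and $\ell_{j+m}(v)$. So there are at most $2^{2^{j+m+3}}$ such events for each $j$.

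Condition on all variables except $\xi_{\ell_j(v),I}$, $I\in\mathcal I_j$. On $I$, the difference defining $Y$ is a fixed function minus $Ks_j(v)\,\xi_{\ell_j(v),I}\,\psi_I$. For $\theta$ in the interior of $I$,

$$\Pr(\theta\in Y)\le\min\Big\{1,\frac2{K\psi_I(\theta)}\Big\}\le\sqrt{\frac2{K\psi_I(\theta)}} .$$

Hence the variables $|Y\cap I|/|I|\in[0,1]$ have conditional means at most $2\sqrt{2/K}=\delta/4$. They are conditionally independent, and their average is $|Y|$. By Hoeffding's inequality, the failure probability is at most $\exp(-N2^j\delta^2/8)$.

By the choice of $N$, the probability of any failure is at most $\sum_{j\ge0}e^{-2^{j+1}}<1$. Fix an outcome with no failure.

**Step 4: separating nodes.** Suppose $d(u,v)>0$. Let $j$ be the last level with $P_j(u)=P_j(v)$. It exists and is less than $J-m$, because $\Delta_i(v)\le2^{-i}$ for all $i$. Also $\ell_j(u)\ne\ell_j(v)$.

Name the two nodes so that $s_j(v)\ge s_j(u)$. The levels after $j+m$ change $f_u-f_v$ by at most

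$$2Ks_j(v)\sum_{i>m}2^{-i/2}\le5K2^{-m/2}s_j(v)\le s_j(v).$$

Outside $Y$, which has measure at most $\delta/2$, we therefore have

$$|f_u-f_v|\ge s_j(v)\ge\Delta_j(v)\ge d(u,v).$$

Finally, (8) gives $\int|f_v'|\le7KN$. Apply Lemma 5 to each $f_v$ with exceptional measure $\delta/4$. The resulting functions $g_v$ have the required properties, with $C_2=56KN/\delta$. ∎

### B. Proof of Theorem 4(b)

Write $a=R/(n-1)$, and assume throughout that $n$ is large.

**Step 1: growth in every window.** We claim that, for every positive solution of (2), the mean $\frac1n\sum_v\ln x_v$ increases by at least a constant $\kappa>0$ in each window.

In case (i), the two directions of each connection are open together for time at least $(2\pi-1)T$. Since $x_u/x_v+x_v/x_u\ge2$, we may take $\kappa=((2\pi-1)R-1)T$.

In case (ii), put $c_\pi=1/(80C_1)$ and $R_\pi=(33/\pi)^4$, with $C_1$ from Lemma 6. We show that $\kappa=T$ works. Otherwise, in some window the nondecreasing functions $y_v=t+\ln x_v$ increase by less than $2T$ on average. At least $n/2$ of them increase by at most $4T$.

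Rescale the window to $[0,1]$ and apply Lemma 6 to these functions. We obtain $b_v$, $d$, and an admissible sequence whose level-$j$ cells have diameter at most $5C_1T2^{-j}$. Choose $j$ with $R^{1/4}<2^{2^j}\le R^{1/2}$. Some cell $U$ has at least $n/(2\sqrt R)$ nodes and diameter at most $20C_1T/\log_2R\le\frac14\ln R$.

Let $v\in U$ have the least $b_v$. The estimate in (3), restricted to $u\in U$, gives

$$4T\ge\frac{\pi T}2\,(|U|-1)\,a\,R^{-1/4}\ge\frac{\pi T}8R^{1/4}.$$

This contradicts $R\ge R_\pi$, and proves the claim.

**Step 2: expected growth from a small density.** Start at the beginning of any window, taken as time $0$, with exactly $k=\lceil\theta n\rceil$ infected nodes. The constant $\theta>0$ is chosen below. Let $N_t$ be the number of infected nodes, and let $x$ solve (2) from the indicator of the initial set.

The function $e^tx(t)$ is nondecreasing, and each link is open for time at least $\pi T$ in the first window. So every node satisfies

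$$x_v(T)\ge e^{-T}\min\{1,\pi RT\}\,k/n .$$

Apply Step 1 to the following windows, and use the arithmetic-geometric mean inequality. There is a multiple $t_1$ of $T$ with $\sum_vx_v(t_1)\ge4k$. It does not depend on $n$, $\theta$, the initial set or the schedule.

The terms by which (7) differs from (2) sum to at most $a\,\mathbb EN_t^2$. Comparison with a pure birth process of rate $R$ per individual gives $\mathbb EN_t^2\le2k^2e^{2Rt}$. On $[0,t_1]$, the solution operators of (2) have column sums at most $e^{Rt_1}$. By variation of constants,

$$\mathbb EN_{t_1}\ge4k-2t_1e^{3Rt_1}ak^2 .$$

Since $ak\le2R\theta$, we can fix $\theta$ so that $\mathbb EN_{t_1}\ge3k$.

**Step 3: concentration.** Let $F(t,U)$ be the expectation of $N_{t_1}$ given infected set $U$ at time $t$. The graphical construction [21], with time-dependent Poisson rates, shows that $F$ is monotone and subadditive in $U$. Changing one node therefore changes $F$ by at most $\max_vF(t,\{v\})\le D:=e^{Rt_1}$.

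Evaluated along the process, $F$ is a compensated jump martingale $M_t$ with $M_0\ge3k$ and $M_{t_1}=N_{t_1}$. Its jumps have size at most $D$ and total rate at most $(1+R)n$. For $0<\lambda\le1/D$, apply its exponential martingale and the bound $e^{-s}-1+s\le s^2$ for $|s|\le1$. This gives

$$\Pr(N_{t_1}<k)\le\exp\big(-2\lambda k+\lambda^2D^2(1+R)\,n\,t_1\big).$$

For a small fixed $\lambda$, the right side is at most $e^{-c'n}$ with $c'>0$.

By monotonicity, the same bound holds from every initial set with at least $k$ nodes. Apply it to $\lceil e^{cn}/t_1\rceil$ consecutive intervals of length $t_1$, with $c=c'/3$. A union bound completes the proof. ∎
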